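# THE SOLUTION SET OF A FULLY HÖLDER STABLE PROBLEM AT TYPICAL AND AT EXCEPTIONAL TILTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fully stable $(q,s)$-minimum in the sense of Zheng, Zhu, and Ng, the minimizer is $s/q$-Hölder in the parameter. For a fixed tilt, the minimizers belonging to a parameter set $E$ therefore form a set of Hausdorff dimension at most $(q/s)\dim E$. We ask for how many tilts this set can be large. In $\mathbb R^n$, near a strict local minimizer satisfying the $s$-order basic constraint qualification, we prove a Sard-type theorem: for almost every tilt the dimension is at most $(2/s)\dim E$, with no growth condition. For fully stable $(q,s)$-minima with $q\ge2$, under the same qualification, we bound the dimension of the set of exceptional tilts explicitly. Both results are best possible when $0<s\le1$ and $E$ is a compact subset of a Euclidean space. In an infinite-dimensional Hilbert space, for $q>2$ and a suitable parameter space, every tilt can be exceptional.

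**Key words.** fully Hölder stable minimum, tilt perturbation, Hausdorff dimension, Sard theorem, self-affine set

**AMS subject classifications.** 90C31, 49J52, 28A78, 28A80

## 1. Introduction

Let $P$ be a metric space and let $f:\mathbb R^n\times P\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. We study the problems

$$\mathcal P(u,p)\qquad \min\ f(x,p)-\langle u,x\rangle\quad\text{over }x\in\mathbb R^n,$$

where $u$ is a tilt and $p$ is a parameter. Fix $(\bar x,\bar p)\in\operatorname{dom}f$ and $\bar u\in\mathbb R^n$. Let $m_r(u,p)$ and $M_r(u,p)$ be the optimal value and the set of minimizers of $\mathcal P(u,p)$ restricted to the open ball $B(\bar x,r)$.

Levy, Poliquin, and Rockafellar [11] studied the case in which $M_r$ is single valued and Lipschitz; see Benko and Rockafellar [4] for recent developments. Mordukhovich and Nghia [13] allowed the Hölder exponent $1/2$ in $p$. Zheng, Zhu, and Ng [15] placed both properties in one scale: *$f$ gives a fully stable $(q,s)$-minimum at $\bar x$ for $(\bar u,\bar p)$ if, for some $r,L>0$, the mapping $M_r$ is single valued near $(\bar u,\bar p)$, takes the value $\bar x$ there, and locally satisfies*

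$$|M_r(u,p)-M_r(u',p')|^q\le L\big(|u-u'|\,|M_r(u,p)-M_r(u',p')|+d(p,p')^s\big).\tag{1.1}$$

For continuously prox-regular $f$ and $q>1$, they proved that this is equivalent to uniform growth of order $q$ [15, Theorem 4.2]. Their proof assumes the *$s$-order basic constraint qualification*, written $s$-$(\mathcal{BCQ})$: there are $\ell>0$ and a neighborhood $O$ of $(\bar x,f(\bar x,\bar p))$ such that

$$\operatorname{epi}f(\cdot,p)\cap O\subset\operatorname{epi}f(\cdot,p')+\ell\,d(p,p')^s\,(B[0,1]\times[-1,1])\quad\text{for }p,p'\text{ near }\bar p.\tag{1.2}$$

Fix the tilt and let the parameter run through a set $E$ near $\bar p$. By (1.1), the *solution set* $M_r(u,E):=\bigcup_{p\in E}M_r(u,p)$ satisfies

$$\dim M_r(u,E)\le\frac qs\dim E,\tag{1.3}$$

where $\dim$ is Hausdorff dimension. This estimate treats all tilts alike. Our question is: *for how many tilts can the solution set be large?* We take $q\ge2$, since for $1<q<2$ inequality (1.1) makes $M_r$ locally independent of $u$.

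Our first result is that $q$ plays no role at a typical tilt. If $\bar x$ is a strict local solution of $\mathcal P(\bar u,\bar p)$ and $s$-$(\mathcal{BCQ})$ holds, then

$$\dim M_r(u,E)\le\frac2s\dim E\quad\text{for almost every }u\text{ near }\bar u.\tag{1.4}$$

Neither uniform growth nor uniqueness of the perturbed minimizers is required. The critical Hausdorff measure even vanishes. For example, with $m$ real parameters and $s=1$, the solution set is Lebesgue null for almost every tilt when $n\ge2m$, and this can fail whenever $n<2m$.

Our second result shows that $q$ governs the tilts at which (1.4) fails. Let $0<s\le1$, let $E\subset\mathbb R^m$ be compact, and let $0<\alpha,\beta<n$. Among the convex problems that are fully $(q,s)$-stable and satisfy $s$-$(\mathcal{BCQ})$ as in Definition 5.1, there is one with

$$\dim\{u:\text{the solution set has dimension}>\alpha\}>\beta$$

*if and only if* $\dim E>s\,\Phi_q(\alpha,\beta)$. The function $\Phi_q$ is given explicitly in section 2. The "only if" part holds locally for nonconvex problems, for every $s>0$ and every metric space $P$. For instance, let $n=1$, $D=(\dim E)/s$, and $2D\le\alpha<\min\{1,qD\}$. Then the supremum of the possible dimensions of this set of tilts is $D/(\alpha-D)$.

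To our knowledge the question has not been considered before. The closest results are of three kinds.

- For a single convex function, the size of the set of singular or degenerate points is estimated in [1, 6, 8].
- For two convex functions, Chazal, Cohen-Steiner, and Mérigot [7] bound the $L^1$ distance of the gradients by the square root of the uniform distance. This explains the number $2$ in (1.4), but it concerns one pair of parameters at a time.
- Bernard and Contreras [5] use one generic perturbation for a whole finite-dimensional convex family of problems. They bound the dimension of each minimizing set, rather than that of the union.

The division into typical and exceptional dimension distortion follows Kaufman [10] and Balogh, Monti, and Tyson [3], who studied Sobolev mappings. We also borrow their use of random series. Lemma 4.1 adapts the polarity between caps of a convex body and of its polar used by Arya et al. [2]. The extremal sets of tilts come from Falconer's theorem on self-affine sets [9].

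Section 2 reduces the problem to a family of convex functions and defines $\Phi_q$. Sections 3 and 4 treat typical and exceptional tilts, respectively. Section 5 proves sharpness and gives the counterexample in Hilbert space.

## 2. Preliminaries

We write $B[x,\rho]$ for a closed ball, $|A|$ for Lebesgue measure, $\mathcal H^t$ for Hausdorff measure, and $\mathcal H^t_\infty$ for Hausdorff content. The last two have the same null sets. We put $q':=q/(q-1)$, and $C,c$ denote positive constants that may change from line to line. For a convex function $g$, let

$$\partial_\delta g(u):=\{x:\ g(v)\ge g(u)+\langle x,v-u\rangle-\delta\ \text{ for all }v\}.$$

We use the following facts from [12, Chapters 2, 7, and 8].

(H1) A Borel set $N\subset\mathbb R^n$ with $\mathcal H^\beta(N)>0$ carries a nonzero finite measure $\nu$ with $\nu(B[x,\rho])\le\rho^\beta$ for all $x,\rho$.

(H2) A compact Euclidean set of dimension greater than $t$ carries a probability measure $\mu$ with finite $t$-energy $\iint|x-y|^{-t}d\mu\,d\mu$. A compact set carrying such a measure has dimension at least $t$.

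(H3) If $\Gamma\subset\mathbb R^n\times\mathbb R^n$ is $\mathcal H^{n+\alpha}$-null, then $\{x:(u,x)\in\Gamma\}$ is $\mathcal H^\alpha$-null for almost every $u$.

(H4) A finite Borel measure $\mu$ on $\mathbb R^n$ is absolutely continuous if $\liminf_{\rho\to0}\rho^{-n}\mu(B[x,\rho])<\infty$ for $\mu$-almost every $x$.

The first half of the next proof is a variant of [15, Proposition 4.2].

**LEMMA 2.1.** *Let $\bar x$ be a strict local solution of $\mathcal P(\bar u,\bar p)$ and let $s$-$(\mathcal{BCQ})$ hold. For every sufficiently small $r$ there are neighborhoods $U$ of $\bar u$ and $V$ of $\bar p$, a constant $L$, and convex functions $g_p:\mathbb R^n\to\mathbb R$ such that*

$$\sup|g_p-g_{p'}|\le L\,d(p,p')^s,\qquad \emptyset\ne M_r(u,p)\subset\partial g_p(u)\qquad(u\in U,\ p,p'\in V).\tag{2.1}$$

*Proof.* Take $r$ such that $\bar x$ is the only solution of $\mathcal P(\bar u,\bar p)$ on $B[\bar x,r]$. Let $(u_k,p_k)\to(\bar u,\bar p)$, and let $x_k$ solve $\mathcal P(u_k,p_k)$ on this closed ball. Applying (1.2) to $(\bar x,f(\bar x,\bar p))$ gives

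$$\limsup_k\big(f(x_k,p_k)-\langle u_k,x_k\rangle\big)\le f(\bar x,\bar p)-\langle\bar u,\bar x\rangle.$$

By lower semicontinuity, $x_k\to\bar x$ and $f(x_k,p_k)\to f(\bar x,\bar p)$.

We can thus choose a bounded $U$ and a small $V$, with $\ell(\operatorname{diam}V)^s<r/2$, so that the following holds on $U\times V$: the set $M_r(u,p)$ is nonempty, and each of its points $x$ satisfies $|x-\bar x|<r/2$ and $(x,f(x,p))\in O$. Applying (1.2) to this point yields

$$m_r(u,p')\le m_r(u,p)+\ell(1+|u|)\,d(p,p')^s.$$

Define

$$F_p(x):=\sup_{u\in U}\{\langle u,x\rangle+m_r(u,p)\},\qquad g_p(v):=\sup_{x\in B(\bar x,r)}\{\langle v,x\rangle-F_p(x)\}.$$

These functions are finite and convex, and the inequality in (2.1) follows from the estimate for $m_r$. Moreover, $F_p\le f(\cdot,p)$ on $B(\bar x,r)$ and $g_p\le-m_r(\cdot,p)$ on $U$. Hence, for $u\in U$, $x\in M_r(u,p)$, and any $v$,

$$g_p(v)\ge\langle v,x\rangle-f(x,p)=\langle v-u,x\rangle-m_r(u,p)\ge\langle v-u,x\rangle+g_p(u).\qquad\square$$

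For $b\in[0,\infty)^n$ and $t\in[0,n]$, let

$$\sigma_t(b):=\min\Big\{\sum_i\omega_ib_i:\ \omega\in[0,1]^n,\ \sum_i\omega_i=t\Big\}.$$

This is the sum of the $t$ smallest entries of $b$, interpolated linearly in $t$. It measures the cost of covering a box. If $0<\delta<1$ and $0<t\le n$, a box with edges at most $C\delta^{b_i}$ can be covered by cubes $Q_j$ such that

$$\sum_j(\operatorname{diam}Q_j)^t\le C'\delta^{\sigma_t(b)}.\tag{2.2}$$

To see this, order $b$ increasingly and use cubes of edge $\delta^{b_{\lceil t\rceil}}$.

**DEFINITION 2.1.** *For $q\ge2$ and $\alpha,\beta\in(0,n]$, put $\Delta_\beta(b):=\sigma_\beta(\mathbf 1-b)-\sigma_n(b)$, where $\mathbf 1=(1,\dots,1)$, and*

$$\Phi_q(\alpha,\beta):=\min\big\{\sigma_\alpha(b):\ b\in[\tfrac1q,\tfrac12]^n,\ \Delta_\beta(b)\le0\big\}.$$

The vector $\frac12\mathbf 1$ is always feasible, and the constraint can be rewritten as $\beta+\sigma_{n-\beta}(b)\le2\sigma_n(b)$. Among vectors with a given sum, one of the form $(\frac1q,\dots,\frac1q,a,\frac12,\dots,\frac12)$ minimizes every $\sigma_t$. So the minimum is attained at the smallest feasible vector of this form.

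In particular, $\Phi_q(\alpha,n)=\alpha/2$, and for $n=1$ we have $\Phi_q(\alpha,\beta)=\alpha\max\{\frac1q,\frac\beta{1+\beta}\}$. The function $\Phi_q$ is strictly increasing in $\alpha$. The rewritten constraint and the inequality $\sigma_\alpha(b)\ge\sigma_n(b)-\frac{n-\alpha}2$ also give

$$\Phi_q(\alpha,\beta)\ge\frac\alpha2-\frac{n-\beta}{2q'}.\tag{2.3}$$

**LEMMA 2.2.** *Every $b\in[\frac1q,\frac12]^n$ satisfies $\sigma_\alpha(b)\ge\Phi_q(\alpha,\beta)-\max\{\Delta_\beta(b),0\}$.*

*Proof.* We may assume that $\Delta_\beta(b)>0$. The segment from $b$ to $\frac12\mathbf 1$ contains a vector $b'\ge b$ with $\Delta_\beta(b')=0$. Then

$$\sigma_n(b')=\sigma_\beta(\mathbf 1-b')\le\sigma_\beta(\mathbf 1-b)=\sigma_n(b)+\Delta_\beta(b).$$

Thus $\sum_i(b_i'-b_i)\le\Delta_\beta(b)$, and so $\Phi_q(\alpha,\beta)\le\sigma_\alpha(b')\le\sigma_\alpha(b)+\Delta_\beta(b)$. $\square$

## 3. Solution sets at typical tilts

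The next theorem applies to arbitrary subsets of a metric parameter space.

**THEOREM 3.1.** *Let $s>0$, let $\bar x$ be a strict local solution of $\mathcal P(\bar u,\bar p)$, and let $s$-$(\mathcal{BCQ})$ hold. Take $r,U,V$ as in Lemma 2.1. If $t>0$ and $E\subset V$ has $\sigma$-finite $\mathcal H^t$-measure, then*

$$\mathcal H^{2t/s}(M_r(u,E))=0\quad\text{for almost every }u\in U.$$

*Consequently, (1.4) holds for every $E\subset V$, with an exceptional null set that may depend on $E$.*

*Proof.* Put $\alpha=2t/s$. We may assume that $\mathcal H^t(E)<\infty$. Consider the Moreau envelopes

$$G_p(z):=\min_v\{g_p(v)+\tfrac12|z-v|^2\}.$$

They satisfy $\sup|G_p-G_{p'}|\le Ld(p,p')^s$, and their gradients are $1$-Lipschitz. The mapping

$$\Psi(z,p):=(z-\nabla G_p(z),\ \nabla G_p(z))$$

is, for each $p$, Minty's parametrization of the graph of $\partial g_p$; see [1, 14]. By (2.1) and (H3), it suffices to prove that $\mathcal H^{n+\alpha}(\Psi(Q\times E))=0$ for every cube $Q$.

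For $0<\varepsilon\le1$ and $k\in\mathbb N$, let $Z_{\varepsilon,k}$ consist of all $(z,p)\in\mathbb R^n\times V$ such that

$$|G_p(z+y)-G_p(z-y)-2\langle\nabla G_p(z),y\rangle|\le\varepsilon|y|^2\quad\text{whenever }|y|\le1/k.$$

Note that $Z_{1,k}=\mathbb R^n\times V$.

Take $(z,p),(z',p')\in Z_{\varepsilon,k}$ with $d(p,p')\le\rho$ and $|z-z'|\le\lambda:=(\varepsilon\rho^s)^{1/2}$. The function $z\mapsto G_p(z+y)-G_p(z-y)$ is $2|y|$-Lipschitz, and replacing $p$ by $p'$ changes it by at most $2L\rho^s$. Therefore

$$\langle\nabla G_p(z)-\nabla G_{p'}(z'),y\rangle\le\lambda|y|+L\rho^s+\varepsilon|y|^2\qquad(|y|\le1/k).$$

When $\rho$ is small we may take $|y|=\lambda/\varepsilon$. This gives

$$|\nabla G_p(z)-\nabla G_{p'}(z')|\le(2+L)\lambda.\tag{3.1}$$

The case $\varepsilon=1$ shows that $\Psi$ is continuous, so the sets $Z_{\varepsilon,k}$ are closed.

Let $S\subset E$. Cover $S$ by sets of diameter at most $\rho_j$, where the $\rho_j>0$ are small and $\sum_j\rho_j^t$ is close to $\mathcal H^t(S)$. For each $j$, cover $Q$ by at most $C|Q|\lambda_j^{-n}$ cubes of diameter $\lambda_j=(\varepsilon\rho_j^s)^{1/2}$. By (3.1), the part of each resulting product that lies in $Z_{\varepsilon,k}$ has an image of diameter at most $C\lambda_j$. Since $\lambda_j^\alpha=\varepsilon^{\alpha/2}\rho_j^t$, we obtain

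$$\mathcal H^{n+\alpha}\big(\Psi((Q\times S)\cap Z_{\varepsilon,k})\big)\le C\varepsilon^{\alpha/2}|Q|\,\mathcal H^t(S),\tag{3.2}$$

with $C$ independent of $\varepsilon,k,Q,S$. The sets $Z_{\varepsilon,k}$ increase with $k$, so (3.2) also holds for their union $Z_\varepsilon$.

If $\nabla G_p$ is differentiable at $z$, then $(z,p)\in Z_\varepsilon$, because the second-order terms cancel in the central difference. By the theorems of Rademacher and Fubini, the Borel set $N:=(Q\times E)\setminus Z_\varepsilon$ is null for the product of Lebesgue measure and $\mathcal H^t|_E$. It can therefore be covered by products $Q_j\times S_j$, with $Q_j$ cubes, for which $\sum_j|Q_j|\mathcal H^t(S_j)$ is arbitrarily small. Applying (3.2) with $\varepsilon=1$ to these products gives $\mathcal H^{n+\alpha}(\Psi(N))=0$. Hence

$$\mathcal H^{n+\alpha}(\Psi(Q\times E))\le C\varepsilon^{\alpha/2}|Q|\,\mathcal H^t(E),$$

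and we let $\varepsilon\to0$. Finally, (1.4) follows by applying the result to a sequence $t_j\downarrow\dim E$. $\square$

Taking $t=m$ gives the following statement.

**COROLLARY 3.1.** *In Theorem 3.1, let $P\subset\mathbb R^m$ and $sn\ge2m$. Then $M_r(u,V)$ is Lebesgue null for almost every $u\in U$.*

Exceptional tilts cannot be avoided, even for strongly convex problems.

*Example 3.1.* Let $\gamma:[0,1]\to[0,1]^2$ be Hilbert's space-filling curve, so that $|\gamma(p)-\gamma(p')|^2\le L|p-p'|$ for some $L$. Put

$$f(x,p):=\max_{t\in[0,1]}\{|x-\gamma(t)|^2-L|p-t|\}.$$

This function is strongly convex in $x$ and Lipschitz in $p$. Moreover, $f(x,p)\ge|x-\gamma(p)|^2$ and $f(\gamma(p),p)=0$. The solutions of $\mathcal P(0,p)$ therefore fill the square. By Corollary 3.1, applied on countably many neighborhoods, the solutions of $\mathcal P(u,p)$ cover zero area for almost every $u$.

## 4. Exceptional tilts of a fully stable $(q,s)$-minimum

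Throughout this section, $q\ge2$, $s>0$, $f$ gives a fully stable $(q,s)$-minimum at $\bar x$ for $(\bar u,\bar p)$, and $s$-$(\mathcal{BCQ})$ holds.

Since $M_r$ is continuous, reducing $r$ does not change it near $(\bar u,\bar p)$. So we may assume that (1.1) and (2.1) both hold on $B[\bar u,2\rho_0]\times V$. We put $U:=B[\bar u,\rho_0]$.

For $u,v\in B[\bar u,2\rho_0]$, (2.1) and (1.1) give

$$g_p(v)-g_p(u)\le\langle M_r(v,p),v-u\rangle\le\langle M_r(u,p),v-u\rangle+C|v-u|^{q'}.$$

Compare this with the definition of $\partial_\delta g_p(u)$, taking $|v-u|=\delta^{1/q'}$. We find $\delta_0\in(0,1)$ such that

$$\partial_\delta g_p(u)\subset B[M_r(u,p),C\delta^{1/q}]\qquad(u\in U,\ p\in V,\ 0<\delta\le\delta_0).\tag{4.1}$$

The function $u\mapsto\mathcal H^\alpha_\infty(\partial_\delta g_p(u))$ is upper semicontinuous, because $\partial_\delta g_p$ is locally bounded with closed graph and content can be computed with open covers. The next lemma estimates its average.

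**LEMMA 4.1.** *Let $\alpha,\beta\in(0,n]$, and let $\nu$ be a Borel measure on $U$ with $\nu(B[x,\rho])\le\rho^\beta$ for all $x,\rho$. Then*

$$\int_U\mathcal H^\alpha_\infty(\partial_\delta g_p(u))\,d\nu(u)\le C\delta^{\Phi_q(\alpha,\beta)}\qquad(p\in V,\ 0<\delta\le\delta_0),$$

*with $C$ independent of $p$ and $\delta$.*

*Proof.* For $u\in U$, define the convex body

$$K(u):=u+\partial_\delta g_p(u)+B[0,\sqrt\delta].$$

The graph of $K$ is compact, and by (4.1) all its values lie in a fixed ball. Adding the two inequalities that define $\partial_\delta g_p(u)$ and $\partial_\delta g_p(v)$ shows that, for $y\in K(u)$ and $x\in K(v)$,

$$\langle y-x,v-u\rangle\le-|v-u|^2+2\delta+2\sqrt\delta\,|v-u|\le3\delta.\tag{4.2}$$

Let $K^{-1}(x):=\{v\in U:x\in K(v)\}$ and, with $1/0=+\infty$, put

$$J(u):=\int_{K(u)}\frac{dx}{\nu(K^{-1}(x))}.$$

By Tonelli's theorem,

$$\int_UJ\,d\nu\le|K(U)|\le C.\tag{4.3}$$

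Now fix $u$. By John's theorem, there are a point $x_0$ and a centered ellipsoid $\mathcal E$ with $x_0+\mathcal E\subset K(u)\subset x_0+n\mathcal E$. By (4.1) and the definition of $K$, the semiaxes $\Lambda_i$ of $\mathcal E$ lie between $\sqrt\delta/n$ and $C\delta^{1/q}$. Choose $b\in[\frac1q,\frac12]^n$ with $c\delta^{b_i}\le\Lambda_i\le C\delta^{b_i}$. By (2.2),

$$\mathcal H^\alpha_\infty(K(u))\le C\delta^{\sigma_\alpha(b)}.\tag{4.4}$$

If $x\in x_0+\frac12\mathcal E$, then $K(u)-x\supset\frac12\mathcal E$. By (4.2), $K^{-1}(x)$ lies in the box centered at $u$ that is parallel to the axes of $\mathcal E$ and has half-edges $6\delta/\Lambda_i\le C\delta^{1-b_i}$. By (2.2) and the assumption on $\nu$,

$$\nu(K^{-1}(x))\le C\delta^{\sigma_\beta(\mathbf 1-b)}.$$

Since $|\frac12\mathcal E|\ge c\delta^{\sigma_n(b)}$, it follows that $J(u)\ge c\,\delta^{-\Delta_\beta(b)}$. Together with (4.4) and Lemma 2.2, this gives

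$$\mathcal H^\alpha_\infty(\partial_\delta g_p(u))\le C\delta^{\Phi_q(\alpha,\beta)}\max\{1,\delta^{-\Delta_\beta(b)}\}\le C\delta^{\Phi_q(\alpha,\beta)}(1+J(u)).$$

Integrate this inequality and use (4.3). $\square$

**THEOREM 4.1.** *Under the assumptions of this section, let $\alpha,\beta\in(0,n]$ and let $E\subset V$ satisfy $\mathcal H^{s\Phi_q(\alpha,\beta)}(E)=0$. Then*

$$\mathcal H^\alpha(M_r(u,E))=0\quad\text{for }\mathcal H^\beta\text{-almost every }u\in U.$$

*Proof.* We may assume that $E\neq\emptyset$. For each $k$, cover $E$ by balls $B[p_{kj},\rho_{kj}]$ centered in $E$ such that

$$0<\delta_{kj}:=2L\rho_{kj}^s\le\delta_0,\qquad\sum_j\delta_{kj}^{\Phi_q(\alpha,\beta)}\le2^{-k}.$$

If $p\in E\cap B[p_{kj},\rho_{kj}]$, then (2.1) gives $M_r(u,p)\in\partial_{\delta_{kj}}g_{p_{kj}}(u)$. Hence

$$\mathcal H^\alpha_\infty(M_r(u,E))\le W_k(u):=\sum_j\mathcal H^\alpha_\infty\big(\partial_{\delta_{kj}}g_{p_{kj}}(u)\big).$$

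By Lemma 4.1, $\sum_kW_k$ is integrable with respect to every measure $\nu$ as in that lemma. By (H1), the Borel set on which this sum is infinite is $\mathcal H^\beta$-null. Outside that set $W_k(u)\to0$, which proves the theorem. $\square$

**COROLLARY 4.1.** *Under the same assumptions, let $E\subset V$ and $D=(\dim E)/s$. If $0<\alpha,\beta<n$ and $D\le\Phi_q(\alpha,\beta)$, then*

$$\mathcal H^\beta\big(\{u\in U:\dim M_r(u,E)>\alpha\}\big)=0.$$

*In particular, if $2D<\alpha<\min\{n,qD\}$, this set of tilts has dimension at most $n-\frac q{q-1}(\alpha-2D)$.*

*Proof.* For $\alpha'>\alpha$ we have $D<\Phi_q(\alpha',\beta)$. Apply Theorem 4.1 along a sequence $\alpha'\downarrow\alpha$. The last assertion follows from (2.3). $\square$

## 5. Sharpness

Except in Example 5.1, we now take $P=\mathbb R^m$ and $0<s\le1$. Our examples belong to the following class.

**DEFINITION 5.1.** *Let $q\ge2$. A continuous function $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is $(q,s)$-admissible if*

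(i) *$f$ is convex in $x$, and $|f(x,p)-f(x,p')|\le L|p-p'|^s$ for some $L$ and all $x,p,p'$;*

(ii) *every problem $\mathcal P(u,p)$ has a unique solution $M(u,p)$, at which $f$ gives a fully stable $(q,s)$-minimum for $(u,p)$.*

Such a function satisfies $s$-$(\mathcal{BCQ})$ and is continuously prox-regular at every point, so it lies within the setting of [15, Theorem 4.2]. A $(2,s)$-admissible function is $(q,s)$-admissible for every $q\ge2$.

**LEMMA 5.1.** *Let $\psi_p\in C^1(\mathbb R^n)$, $p\in\mathbb R^m$, be such that $\psi_p+\frac14|\cdot|^2$ is convex and*

$$|\psi_p(u)-\psi_{p'}(u)|\le L|p-p'|^s,\qquad|\nabla\psi_p(u)-\nabla\psi_p(v)|\le L|u-v|^{1/(q-1)}.$$

*Define $f(\cdot,p)$ to be the conjugate of $\frac12|\cdot|^2+\psi_p$. Then $f$ is $(q,s)$-admissible and $M(u,p)=u+\nabla\psi_p(u)$.*

*Proof.* The conjugate of a strongly convex function is finite, and conjugation does not increase uniform distances. This gives (i) and continuity. The formula for $M$ is the inversion rule for subdifferentials.

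By Taylor's formula,

$$\langle\nabla\psi_p(u)-\nabla\psi_{p'}(u),y\rangle\le2L|p-p'|^s+2L|y|^{q'}.$$

Taking $|y|=|p-p'|^{s/q'}$, we obtain

$$|M(u,p)-M(u',p')|\le C\max\{|u-u'|^{1/(q-1)},\ |p-p'|^{s/q}\}\qquad(|u-u'|\le1).$$

Either alternative in the maximum implies (1.1). $\square$

The dependence on $p$ will be random. Fix $\delta\in(0,1)$ and put $\zeta(p):=\prod_{l=1}^m\max\{0,1-|p_l|\}$. Let the variables $\xi_{ijz}$ be independent and uniform on $[0,1]$, and define

$$\theta_{ij}(p):=\sum_{z\in\mathbb Z^m}\xi_{ijz}\,\zeta(\delta^{-j/s}p-z)\qquad(1\le i\le n,\ j\ge0).$$

Then $0\le\theta_{ij}\le1$ and

$$|\theta_{ij}(p)-\theta_{ij}(p')|\le C\min\{1,\delta^{-j/s}|p-p'|\}\le C\delta^{-j}|p-p'|^s.\tag{5.1}$$

**LEMMA 5.2.** *Let $E\subset\mathbb R^m$ be compact, $b\in(0,\infty)^n$, and $\gamma\in(0,n]$, with $s\sigma_\gamma(b)<\dim E$. Let $Y=(Y_1,\dots,Y_n)$ be given by $Y_i(p)=\sum_jc_{ij}\theta_{ij}(p)$, where the deterministic coefficients are absolutely summable and $|c_{ij}|\ge c\,\delta^{jb_i}$. Then almost surely $\dim Y(E)\ge\gamma$. If $\gamma=n$, then almost surely $|Y(E)|>0$.*

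*Proof.* Put $t=s\sigma_\gamma(b)$. By (H2), there is a probability measure $\mu$ on $E$ with finite $t$-energy.

For distinct $p,p'\in E$, let $j\ge0$ be the least integer with $|p-p'|_\infty\ge2\delta^{j/s}$. Then $\delta^{j/s}\ge c|p-p'|$. A lattice point $z$ nearest to $\delta^{-j/s}p$ satisfies

$$\zeta(\delta^{-j/s}p-z)\ge2^{-m},\qquad\zeta(\delta^{-j/s}p'-z)=0.$$

Thus $Y_i(p)-Y_i(p')$ contains an independent summand that is uniform on an interval of length at least $c\delta^{jb_i}$. The $n$ coordinates are independent, so

$$\mathbb P\big(|Y(p)-Y(p')|\le\rho\big)\le C\prod_i\min\{1,\rho\delta^{-jb_i}\}\le C\rho^\gamma\delta^{-j\sigma_\gamma(b)}\le C\rho^\gamma|p-p'|^{-t}.$$

The image $\mu_Y$ of $\mu$ under $Y$ therefore satisfies

$$\mathbb E\int\mu_Y(B[x,\rho])\,d\mu_Y(x)\le C\rho^\gamma.$$

Almost surely, $\mu_Y$ then has finite $\gamma'$-energy for all $\gamma'<\gamma$, and (H2) applies. If $\gamma=n$, Fatou's lemma and (H4) show that $\mu_Y$ is almost surely absolutely continuous. $\square$

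We first show that (1.4) and the threshold $sn\ge2m$ in Corollary 3.1 cannot be improved.

**THEOREM 5.1.** *Let $0<s\le1$ and let $E\subset\mathbb R^m$ be compact. There is a $(2,s)$-admissible function such that, for almost every $u\in\mathbb R^n$,*

$$\dim M(u,E)=\min\{n,\tfrac2s\dim E\},$$

*and moreover $|M(u,E)|>0$ if $2\dim E>sn$.*

*Proof.* Take $\delta=1/4$ and

$$\psi_p(u):=\frac14\sum_{j\ge0}\frac{4^{-j}}{(j+1)^2}\sum_{i=1}^n\theta_{ij}(p)\sin(2^ju_i).$$

Its Hessian has norm at most $\pi^2/24<1/2$. By (5.1), Lemma 5.1 applies with $q=2$. The upper bound for the dimension follows from the $s/2$-Hölder continuity of $M(u,\cdot)$.

We have $M(u,p)=u+Y(p)$, with coefficients

$$c_{ij}=\tfrac14(j+1)^{-2}2^{-j}\cos(2^ju_i).$$

By the Borel–Cantelli lemma, for almost every $u$ these cosines are all nonzero and exceed $(j+1)^{-2}$ in modulus for large $j$. For such $u$, Lemma 5.2 applies with $b=(\frac12+\varepsilon)\mathbf 1$ whenever $\varepsilon>0$, $0<\gamma\le n$, and $s\gamma(\frac12+\varepsilon)<\dim E$.

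Countably many pairs $(\gamma,\varepsilon)$ suffice. The energy and density conditions in the proof of Lemma 5.2 are jointly measurable in $u$ and $\xi$. By Fubini's theorem, almost every choice of $\xi$ works for almost every $u$. $\square$

For exceptional tilts we need a special case of Falconer's theorem [9, Theorem 5.3]. Let $H=\operatorname{diag}(\delta^{a_1},\dots,\delta^{a_n})$ have norm less than $1/3$, let $0<\beta<n$, and suppose that $N\delta^{\sigma_\beta(a)}>1$. Then, for almost all $(v_1,\dots,v_N)\in\mathbb R^{nN}$, the attractor of the $N$ maps $y\mapsto v_k+Hy$ has dimension greater than $\beta$.

**THEOREM 5.2.** *Let $q\ge2$, $0<s\le1$, and $0<\alpha,\beta<n$, and let $E\subset\mathbb R^m$ be compact. The following statements are equivalent:*

(i) *$\dim E>s\,\Phi_q(\alpha,\beta)$.*

(ii) *Some $(q,s)$-admissible function satisfies $\dim\{u:\dim M(u,E)>\alpha\}>\beta$.*

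*Proof.* Suppose that (i) fails and that $f$ is admissible. Cover $\mathbb R^n\times E$ by countably many neighborhoods $U\times V$ from section 4. On each of them $M_r=M$, by convexity. Corollary 4.1 shows that the set in (ii) is $\mathcal H^\beta$-null, so (ii) fails.

Now assume (i). Move a minimizing vector in Definition 2.1 slightly toward $\frac12\mathbf 1$. We obtain $b\in[\frac1q,\frac12]^n$, $\gamma\in(\alpha,n)$, and $\varepsilon>0$ such that

$$\Delta_\beta(b)<0,\qquad s\sigma_\gamma(b+\varepsilon\mathbf 1)<\dim E.\tag{5.2}$$

For a small $\delta$, put

$$\Lambda_i=\delta^{b_i},\qquad h_i=\delta^{1-b_i}\le\Lambda_i,\qquad H=\operatorname{diag}(h_i),\qquad Q=[-1,1]^n.$$

*Step 1: the set of tilts.* Let $\mathcal N$ be the set of points of the lattice $\prod_i6\Lambda_i\mathbb Z$ that lie in $[-\frac14,\frac14]^n$. It has at least $c\delta^{-\sigma_n(b)}$ elements. By (5.2), $\#\mathcal N\cdot\delta^{\sigma_\beta(\mathbf 1-b)}>1$ when $\delta$ is small.

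Falconer's theorem provides maps $S_z(y)=v_z+Hy$, $z\in\mathcal N$, with $|(v_z-z)_i|<h_i$ for all $i$, whose attractor $A$ has dimension greater than $\beta$. The boxes

$$S_z(Q)\subset z+\prod_i[-2h_i,2h_i]$$

are pairwise disjoint and lie in $(-\frac12,\frac12)^n$. For a word $w$ over $\mathcal N$, let $S_w$ be the corresponding composition. Put $Q_j:=\bigcup_{|w|=j}S_w(Q)$. This is a disjoint union, and $A=\bigcap_jQ_j$.

*Step 2: one building block.* Choose smooth functions $\varphi_i:\mathbb R\to[0,\Lambda_i/h_i]$ that equal $\Lambda_i/h_i=\delta/h_i^2$ within distance $2h_i$ of $6\Lambda_i\mathbb Z$ and vanish beyond distance $3h_i$. Define $\tau_i$ by $\tau_i''=\varphi_i$ and $\tau_i(0)=\tau_i'(0)=0$. Each bump of $\varphi_i$ has integral at most $6\Lambda_i$. Hence $\tau_i$ and $\tau_i'$ are bounded on $[-1,1]$ by an absolute constant.

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that is supported in the interior of $Q$ and equals $1$ on $[-\frac12,\frac12]^n$. For $\theta\in[0,1]^n$, put

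$$T_\theta(y):=\chi(y)\Big(\sum_i\tau_i(y_i)+\langle\theta,y\rangle\Big).$$

Its Hessian is $\chi\operatorname{diag}(\varphi_i)$ plus terms bounded independently of $\delta$. Thus there is $C_0\ge1$, *independent of $\delta$*, such that

$$|\nabla T_\theta|\le C_0,\qquad\|\nabla^2T_\theta\|\le C_0\delta^{2/q-1},\qquad\nabla^2T_\theta\succeq-C_0I\,1_Q+\delta H^{-2}1_{Q_1}.\tag{5.3}$$

Put $\kappa=1/(2C_0)$, and fix $\delta$ so small that, in addition, $\delta^\varepsilon\le\kappa$.

*Step 3: the objective function.* With $\theta_j=(\theta_{1j},\dots,\theta_{nj})$, define

$$\psi_p:=\sum_{j\ge0}\psi_{p,j},\qquad\psi_{p,j}(u):=\kappa^{j+1}\delta^j\sum_{|w|=j}T_{\theta_j(p)}(S_w^{-1}u).$$

We check the assumptions of Lemma 5.1. Let $R_j:=\kappa^j\delta^jH^{-2j}1_{Q_j}\succeq0$. By (5.3),

$$\nabla^2\psi_{p,j}\succeq-\tfrac12R_j+R_{j+1}.$$

Every partial sum therefore has Hessian $\succeq-\frac12R_0\succeq-\frac12I$, and so $\psi_p+\frac14|\cdot|^2$ is convex.

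Next, $\|H^{-1}\|\le\delta^{-1/q'}$, and the summands of $\psi_{p,j}$ have disjoint supports. With $C$ now allowed to depend on $\delta$, (5.3) gives $|\nabla\psi_{p,j}|\le C\kappa^j\delta^{j/q}$ and

$$|\nabla\psi_{p,j}(u)-\nabla\psi_{p,j}(v)|\le C\kappa^j\delta^{j/q}\min\{1,\delta^{-j/q'}|u-v|\}\le C\kappa^j|u-v|^{1/(q-1)}.$$

Finally, (5.1) gives $|\psi_{p,j}-\psi_{p',j}|\le C\kappa^j|p-p'|^s$. Summing over $j$ and applying Lemma 5.1, we obtain a $(q,s)$-admissible function for every choice of $\xi$.

*Step 4: the solution sets.* Let $u\in A$. For each $j$, exactly one word $w$ of length $j$ has $u\in S_w(Q)$, and $\chi=1$ near $S_w^{-1}u$. The part of $\nabla\psi_{p,j}(u)$ that depends on $p$ is thus $\kappa^{j+1}\delta^jH^{-j}\theta_j(p)$. Consequently,

$$M(u,p)=x(u)+Y(p),\qquad Y_i(p)=\sum_{j\ge0}\kappa^{j+1}\delta^{jb_i}\theta_{ij}(p),$$

where $x(u)$ does not depend on $p$ and $Y$ does not depend on $u$. The coefficients are at least $\kappa\delta^{j(b_i+\varepsilon)}$. By (5.2) and Lemma 5.2, some choice of $\xi$ gives $\dim Y(E)\ge\gamma>\alpha$. Then $\dim M(u,E)>\alpha$ for every $u\in A$, which proves (ii). $\square$

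The characterization in [15, Theorem 4.2] is valid in Hilbert spaces. Our last example shows that (1.4) has no counterpart there, whatever meaning is given to "almost every."

*Example 5.1.* Let $q>2$, $s>0$, and $D>2(q-1)$. Equip $P=\{0,1\}^{\mathbb N}$ with the metric $d(p,p')=2^{-l/(sD)}$, where $l$ is the length of the longest common initial segment. Every set of positive coin-tossing measure has dimension $sD$. We write $p|j$ for the initial segment of length $j$.

For each binary word $w$ of length $j\ge1$, let $X_w$ be a Euclidean space with an orthonormal basis indexed by the words of length $\lceil qj\rceil$. Let $X$ be the Hilbert sum of all the $X_w$, and let $u_w$ be the component of $u\in X$ in $X_w$. Denote by $e_j(p)\in X_{p|j}$ the basis vector indexed by $p|\lceil qj\rceil$.

Put $\lambda_j=2^{-j/D}$, $h_j=\lambda_j^{q-1}$, and $\eta(y)=\max_{|x|\le2}\{\langle x,y\rangle-\frac12|x|^2\}$. The gradient of $\eta$ is the projection onto the ball of radius $2$. Define

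$$\psi_p(u):=\sum_{j\ge1}\lambda_jh_j\,\eta\big(h_j^{-1}u_{p|j}+e_j(p)\big),\qquad f(\cdot,p):=\big(\tfrac12|\cdot|^2+\psi_p\big)^*.$$

Suppose that $p$ and $p'$ have a longest common initial segment of length $l$. The terms of $\psi_p$ and $\psi_{p'}$ with $qj\le l$ coincide. Those with $j\le l<qj$ differ by at most $4\lambda_j^q$, and those with $j>l$ differ by at most $2\lambda_j(1+|u|)$. Hence

$$|\psi_p(u)-\psi_{p'}(u)|\le C(1+|u|)\,d(p,p')^s.$$

Taking conjugates gives

$$\min_{|y-x|\le Cd(p,p')^s}f(y,p')\le f(x,p)+Cd(p,p')^s,$$

so $s$-$(\mathcal{BCQ})$ holds everywhere. Since $q>2$, we also have

$$|\nabla\psi_p(u)-\nabla\psi_p(v)|\le\sum_j\lambda_j\min\{4,|u-v|/h_j\}\le C|u-v|^{1/(q-1)}.$$

The proof of Lemma 5.1, applied on bounded sets, shows that $f$ gives a fully stable $(q,s)$-minimum at $M(u,p)=u+\nabla\psi_p(u)$ for every $(u,p)$.

Fix any $u\in X$ and any nonempty open set $E\subset P$. The set of $p$ with $|u_{p|j}|>h_j$ has measure at most $|u|^2h_j^{-2}2^{-j}$. This is summable in $j$ because $D>2(q-1)$. So there are $j_0$ and a set $E'\subset E$ of positive measure on which $|u_{p|j}|\le h_j$ for all $j\ge j_0$.

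Take $p,p'\in E'$ with $l$ large, and put $j=\lfloor l/q\rfloor+1$. Then $j_0\le j\le l<qj$. The component of $M(u,p)-M(u,p')$ in $X_{p|j}$ is $\lambda_j(e_j(p)-e_j(p'))$, whose norm is $\sqrt2\,\lambda_j\ge c\,d(p,p')^{s/q}$. Together with Hölder continuity, this gives

$$\dim M(u,E)=\frac qs\dim E\qquad\text{for every }u\in X.$$

Thus equality holds in (1.3) at every tilt.
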